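# Weighted automata are compact: a proof by one geometric sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Kaznatcheev and Panangaden's theorem that a weighted automaton over the two-element field can require exponentially many states when rewritten as a non-deterministic finite automaton (NFA). The proof pumps a single word and sums a geometric series in a finite field. It needs no communication complexity. For every $n$ and every non-empty alphabet, it gives a weighted automaton with $n$ states whose smallest equivalent NFA has $2^n-1$ states. No larger gap is possible.

## 1. Introduction

A weighted automaton over $\mathbb{Z}_2$ (WA2) accepts the words that have an odd number of accepting paths, while an NFA accepts those that have at least one. Weighted automata over fields can be learned efficiently from queries [2, 3], so it matters how small they can be compared with NFAs.

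The main theorem of Kaznatcheev and Panangaden [3, Theorem 16] says that they can be exponentially smaller. Their witnesses are WA2s over two letters with $n+2$ states, for which any NFA needs at least $2^{n/2-2}$ states. The proof turns an NFA into a rectangle cover of the inner-product matrix and bounds the size of that cover by discrepancy.

The work closest to ours is by Angluin, Antonopoulos and Fisman [1, Lemma 11]; see also the account in [4, Section 2.5]. They obtained an exponential separation from one-letter languages defined by maximal-length shift-register sequences. However, they assumed the open conjecture that there are infinitely many Mersenne primes. The link between one-letter WA2s and shift registers appears earlier in van Zijl [7]. Kiefer and Widdershoven [4, Proposition 17] used the same languages for an unconditional lower bound on a different model, image-binary automata over the rationals.

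In Theorem 4, we use these languages to prove the separation from NFAs without any conjecture. The languages, their small WA2s and the pumping step are all known. Our contribution is to finish the argument with a classical identity, the vanishing of a sum of roots of unity. The period $2^n-1$ then only has to be *odd*, rather than prime. The resulting lower bound takes one paragraph, and Section 3.2 shows that it is optimal.

## 2. Formal background

### 2.1. Finite state automata

Fix a non-empty finite alphabet $\Sigma$ and a letter $a\in\Sigma$.

**Definition 1.** A *WA2 of size $n$* consists of column vectors $\alpha,\omega\in\mathbb{Z}_2^n$ and a matrix $M^\sigma\in\mathbb{Z}_2^{n\times n}$ for each $\sigma\in\Sigma$. It accepts $\sigma_1\cdots\sigma_m$ when
$$\alpha^T M^{\sigma_1}\cdots M^{\sigma_m}\,\omega=1 .$$

**Definition 2.** An *NFA of size $n$* has $n$ states, a set of start states, a set of final states, and transitions labelled by letters. It accepts $w$ when some path labelled $w$ leads from a start state to a final state.

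As in [3], we write $|\mathrm{WA2}(L)|$ and $|\mathrm{NFA}(L)|$ for the least size of an automaton of each kind that accepts exactly the words of $L$.

### 2.2. A tool from algebra

The only outside result that we use is the following textbook fact.

**Proposition 3** ([6, Chapter 2, Section 1]). *For every $n\ge1$ there is a field $K$ with $2^n$ elements. It has dimension $n$ over its subfield $\mathbb{Z}_2$, and it contains an element $g$ of multiplicative order $2^n-1$.*

## 3. Comparing the sizes of NFAs and WA2s

### 3.1. A WA2 with $n$ states can need an NFA with $2^n-1$ states

**Theorem 4.** *For every $n\ge1$ there is a regular language $L_n\subseteq\Sigma^*$ with*
$$|\mathrm{WA2}(L_n)|\le n\qquad\text{and}\qquad|\mathrm{NFA}(L_n)|\ge 2^n-1 .$$
*In particular, $|\mathrm{NFA}(L_n)|\in 2^{\Omega(|\mathrm{WA2}(L_n)|)}$.*

The separating language records one coordinate of the powers of $g$.

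**Definition 5.** Take $K$ and $g$ from Proposition 3, and choose a basis $b_1,\dots,b_n$ of $K$ over $\mathbb{Z}_2$ with $b_1=1$. Let $\lambda(x)\in\mathbb{Z}_2$ be the first coordinate of $x\in K$, so that $\lambda$ is linear and $\lambda(1)=1$. Set
$$L_n=\{\,w\in\Sigma^* : \lambda(g^{|w|})=1\,\}.$$

**Proposition 6.** *Every NFA for $L_n$ has at least $N=2^n-1$ states.*

*Proof.* Suppose that some NFA for $L_n$ has fewer than $N$ states. Since $g^N=1$, it accepts $a^N$. Two of the first $N$ states on an accepting path coincide, so the path contains a loop of length $c$ with $0<c<N$. Repeating this loop shows that $a^{N+jc}\in L_n$ for all $j\ge0$. With $h=g^c$, this says that
$$\lambda(h^j)=1\qquad\text{for all } j\ge 0. \tag{1}$$
As $g$ has order $N$, we have $h\neq1$ and $h^N=1$. Hence
$$1+h+\dots+h^{N-1}=\frac{h^N-1}{h-1}=0. \tag{2}$$
Applying $\lambda$ to (2) and using (1) gives $N\equiv0\pmod 2$. But $N$ is odd. $\square$

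To complete the proof of Theorem 4, we write down the small automaton. It multiplies by $g$ at each letter.

**Proposition 7.** *The language $L_n$ is regular and has a WA2 of size $n$.*

*Proof.* Membership depends only on $|w|$ modulo $2^n-1$, so $L_n$ is regular. Let $M$ be the matrix of the linear map $x\mapsto gx$, acting on rows of coordinates in the basis $b_1,\dots,b_n$. Take $M^\sigma=M$ for every letter $\sigma$, and $\alpha=\omega=(1,0,\dots,0)^T$. Then $\alpha^TM^m$ is the coordinate row of $g^m$, so $\alpha^TM^m\omega=\lambda(g^m)$. $\square$

### 3.2. The gap cannot be larger

Standard determinization, with the zero vector left out, gives a matching upper bound.

**Proposition 8.** *If $L$ has a WA2 of size $k$, then $|\mathrm{NFA}(L)|\le2^k-1$.*

*Proof.* Use the row vectors $v\in\mathbb{Z}_2^k$ as states. Start at $\alpha^T$, move from $v$ to $vM^\sigma$ on the letter $\sigma$, and make $v$ final when $v\omega=1$. This automaton accepts $L$. No accepting path visits the zero vector, so that state can be deleted. $\square$

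Combining this with Theorem 4 gives
$$2^n-1\;\le\;|\mathrm{NFA}(L_n)|\;\le\;2^{|\mathrm{WA2}(L_n)|}-1\;\le\;2^n-1 .$$
Thus $|\mathrm{WA2}(L_n)|=n$ and $|\mathrm{NFA}(L_n)|=2^n-1$. Over every non-empty alphabet, the worst-case cost of converting an $n$-state WA2 to an NFA is therefore exactly $2^n-1$ states.

## 4. Discussion and Conclusion

Our proof differs from the two earlier approaches as follows.

1. **Inner product.** The proof in [3] has five parts: a reduction from NFAs to rectangle covers, an inequality between covers and discrepancy, a cited discrepancy estimate, a count of the ones of the inner-product matrix, and a count of paths in the witness automaton. It can be shortened by replacing discrepancy with the textbook dimension bound on monochromatic rectangles of inner product [5, Chapter 1]. Even that version needs the reduction, a bound on every such rectangle, and both counts. Proposition 6 looks at one loop on one path and makes no estimates. It also works over one letter and gives the exact bound.

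2. **Prime periods.** If $N=2^n-1$ is prime, pumping a loop of length $c<N$ reaches every residue modulo $N$, which forces the NFA to accept a word outside $L_n$. For composite $N$ this reasoning breaks down, because the sequence $\lambda(g^m)$ can be constant along a progression of difference less than $N$. For example, take $n=4$, $g^4=g+1$ and the basis $1,g,g^2,g^3$. One period, starting at $m=0$, is
$$10001\;\;00110\;\;10111,$$
and every position $m\equiv1\pmod 5$ holds a zero. Equation (2) shows that such a constant progression can never consist of ones. Since pumping produces accepted words, this is all that we need.

One thing is given up. The automata in [3] have the same explicit diagram for every $n$, whereas the automaton for $L_n$ depends on a choice of field generator. The theorem asks only for existence, so this does not weaken it. The reverse separation and the learning algorithm in [3] are independent of this theorem, and we have not revisited them.
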